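\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}

\title{UNBIASED ESTIMATION OF FINAL VALUE EXPECTATIONS\\ FOR SDE'S BEYOND THE SQUARE ROOT RATE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{ABSTRACT}
We construct unbiased estimators of $Eg(X(1))$, where $X$ solves a stochastic differential equation (SDE) in a fixed dimension $d$, whose root mean square error at expected work $c$ is $O(c^{-\kappa})$ with $\kappa>1/2$. The payoff $g$ has H\"older smoothness $q>0$, with polynomially growing local norms. If the coefficients are globally Lipschitz and smooth, with polynomially growing derivatives, every $\kappa<1/2+q/d$ is attained, with no ellipticity, bracket or commutativity condition. If the equation is uniformly elliptic and its coefficients have bounded H\"older norms of order $s>0$, every $\kappa<1/2+\min(q,s)/d$ is attained. In both cases, no randomized algorithm has a larger worst-case exponent. For possibly degenerate Lipschitz equations of finite smoothness $s\ge q$, again with polynomially growing local norms, we obtain an explicit exponent above $1/2$ whenever $s\min(q,1)>1$. The work includes all arithmetic and preprocessing.

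\section{INTRODUCTION}

Rhee and Glynn (2012) showed that a scheme of strong order $r>1/2$ can be randomized into an unbiased estimator with finite variance and finite expected work. Averaging independent copies then gives root mean square error (RMSE) of order $c^{-1/2}$ for a budget $c$. In this paper we show that, for final value expectations, unbiased estimators can converge polynomially faster, and we determine the best exponent for two broad classes of equations.

Specifically, our goal is to compute $\alpha=Eg(X(1))$, where $X$ takes values in $\R^d$,
\begin{equation}\label{sde}
dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dB(t),\qquad X(0)=0,
\end{equation}
and $B$ is a standard Brownian motion in $\R^m$. (Other starting points are handled by translation.) Let $q$ and $s$ denote the H\"older smoothness of the payoff and of the coefficients, as made precise in Section 2. For globally Lipschitz coefficients, the number $r=s\min(q,1)/2$ plays the role of the strong order for $g(X(1))$. If $q\le s$ and $r>1/2$, we obtain an unbiased estimator with RMSE $O(c^{-\kappa})$ for every
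\begin{equation}\label{rate}
\kappa<\frac12\cdot\frac{d+2q}{d+q/r}.
\end{equation}
The right-hand side exceeds $1/2$ precisely when $r>1/2$, and it tends to $1/2+q/d$ as $s\to\infty$. The matrix $\sigma$ may degenerate arbitrarily, so Asian-type payoffs can be included by adding time integrals to the state. For uniformly elliptic equations with bounded H\"older norms, we reach every $\kappa<1/2+\min(q,s)/d$, for all $q,s>0$. A lower bound shows that the exponents for smooth coefficients and for elliptic equations cannot be increased, even if bias is allowed.

The randomization we use is that of McLeish (2011) and Rhee and Glynn (2012, 2015); see also Vihola (2018). It is closely tied to the multi-level method of Heinrich (2001) and Giles (2008). Much subsequent work has enlarged the set of models for which the square root rate is available. Giles and Szpruch (2014) avoid L\'evy areas for smooth and piecewise smooth payoffs. Bally and Kohatsu-Higa (2015) and Andersson and Kohatsu-Higa (2017) randomize the parametrix series of an elliptic equation. Most recently, Blanchet, Jin and Liu (2026) sample uniformly elliptic diffusions with $C^1_b$ coefficients exactly, at finite expected cost. However, independent replication of any fixed estimator with positive variance, even an exact sample, remains at the rate $c^{-1/2}$.

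Faster rates have a separate history. Bakhvalov (1959) found the optimal exponent $1/2+q/d$ for integration over a cube, where the measure is known. Petras and Ritter (2006) give deterministic and randomized bounds, often nearly matching, for parabolic problems with variable drift and potential. M\"uller-Gronbach, Ritter and Yaroslavtseva (2015) obtain the order $\min(q,s)/d$, up to arbitrarily small powers, for deterministic quadrature of SDE marginals over related smoothness classes. These are the results closest to ours. Rates beyond the square root have also been pursued through regression-based control variates (Belomestny, H\"afner and Urusov 2016) and, for constant $\sigma$, by combining an unbiased representation with quasi-Monte Carlo (Ouyang, Pan and He 2026). To our knowledge, the optimal randomized exponent in total work was not previously known for state-dependent noise. Some restriction on the functional is necessary, since no exponent above $1/2$ is possible for all Lipschitz path functionals (Creutzig et al.\ 2009).

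Section 2 gives the assumptions and the plan. Section 3 contains the main new ingredient, a fast quadrature rule for degenerate equations. Sections 4 and 5 construct the estimators, and Section 6 proves the lower bound and compares the rates.

\section{THE BASIC IDEA}

For $u=j+\beta$, with $j\ge0$ an integer and $0<\beta\le1$, let $\|f\|_{u}$ be the sum of the supremum norms of the derivatives of $f$ of orders $0,\dots,j$ and the $\beta$-H\"older seminorms of those of order $j$. Thus $u=1$ corresponds to Lipschitz functions. Write $\|f\|_{u,R}$ for the same norm on $[-R,R]^d$. For a given constant $K$, we assume i) below, together with either ii) or iii):
\begin{enumerate}
\item[i)] $q>0$, and $\|g\|_{q,R}\le KR^K$ for all $R\ge1$;
\item[ii)] $s>1$, $\mu$ and $\sigma$ are Lipschitz on $\R^d$ with constant $K$, and $\|\mu\|_{s,R}+\|\sigma\|_{s,R}\le KR^K$ for all $R\ge1$;
\item[iii)] $s>0$, $\|\mu\|_s+\|\sigma\|_s\le K$, and $\sigma\sigma^T\ge \Id/K$.
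\end{enumerate}
Under iii), $X$ is the unique weak solution of (\ref{sde}) (Stroock and Varadhan 1979).

We compute with real numbers. One unit of work is charged for each arithmetic operation, comparison, integer part, memory access, elementary function, uniform or normal variate, and evaluation of $\mu$, $\sigma$ or $g$. Derivatives of these three functions are not supplied. An algorithm may store finitely many constants depending on $d,m,q,s,K,\kappa$, but no tables depending on the budget. The letter $C$ denotes constants that depend only on fixed parameters. They do not depend on the budget, on the discretization parameters, or on the particular $\mu,\sigma,g$.

We say that the rate $\kappa$ is \emph{attained without bias} if, for every $c\ge1$, there is an estimator $Z(c)$ such that, throughout the class considered,
\[
EZ(c)=\alpha,\qquad E(\text{work for }Z(c))\le Cc,\qquad \operatorname{var}Z(c)\le Cc^{-2\kappa}.
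\]
The conclusion of Rhee and Glynn (2012) corresponds to $\kappa=1/2$.

Suppose that $\kappa>1/2$ and that we have possibly biased estimators $Y(c)$ with expected work at most $Cc$ and RMSE at most $Cc^{-\kappa}$. Let $Y_i=Y(2^ic)$. Choose $1<\gamma<2\kappa$, let $N$ be independent of the $Y_i$ with $P(N\ge i)=2^{-\gamma i}$ for $i\ge0$, and form the Rhee--Glynn sum
\[
Z(c)=Y_0+\sum_{i=1}^N 2^{\gamma i}(Y_i-Y_{i-1}).
\]
Since $\sum_iE|Y_i-Y_{i-1}|<\infty$, we have $EZ(c)=\lim_iEY_i=\alpha$. The expected work is at most $Cc\sum_i2^{(1-\gamma)i}\le Cc$, and Minkowski's inequality gives
\[
\|Z(c)-\alpha\|_{L^2}\le Cc^{-\kappa}\sum_{i\ge0}2^{(\gamma/2-\kappa)i}\le Cc^{-\kappa}.
\]

Our biased estimators will be indexed by a large integer $n$ and a small fixed $\eta>0$. We write $A\lesssim A'$ if $A\le Cn^{C'\eta}A'$, where $C$ may depend on $\eta$ but $C'$ does not. Taking $\eta$ small and $n$ a suitable power of $c$, we can restate the preceding calculation as follows.

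\begin{proposition}\label{debias}
Let $x,y>0$. Suppose that for each small $\eta>0$ and all large $n$ there is an estimator with RMSE $\lesssim n^{-x}$ and expected work $\lesssim n^{y}$. Then every $\kappa\in(1/2,x/y)$ is attained without bias.
\end{proposition}

To produce such estimators we use the classical separation of the main part. We interpolate $g$ on a grid of mesh $\delta\approx n^{-1/d}$, integrate the interpolant deterministically, and sample the remainder $n$ times. The remainder has size $\delta^q$, so the sampling error is $\delta^qn^{-1/2}$. The difficulty is that the law of $X(1)$ is unknown. We must integrate a function with about $n$ degrees of freedom against this law, to an accuracy far below $\delta^q$, in not much more than $n$ operations. Two standard tools will be needed.

\medskip\noindent\emph{Smooth interpolation.} Fix a smooth compactly supported $\psi$ with $\sum_{i\in\mathbb Z^d}\psi(x-i)=1$, and let $k_0=\lceil\max(q,s)\rceil$. For $0<\rho\le1$, put $\I_\rho f(x)=\sum_i\psi(x/\rho-i)f_i(x)$, where $f_i$ is the tensor product polynomial interpolating $f$ on $\rho(i+\{0,\dots,k_0\}^d)$. For $0<u\le k_0$, $0<\beta\le1$ and $j\ge1$,
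\begin{equation}\label{interp}
\|f-\I_\rho f\|_\infty\le C\rho^u\|f\|_u,\qquad
\|\nabla^j\I_\rho f\|_\infty\le C_j\rho^{\beta-j}\|f\|_\beta,\qquad
\|\I_\rho f\|_\beta\le C\|f\|_\beta .
\end{equation}
Indeed, $\I_\rho$ is local and reproduces polynomials of degree $k_0$. The first two bounds follow on subtracting a Taylor polynomial and a constant, respectively. They imply the third, on considering distances above and below $\rho$. We build $\psi$ and all cutoff functions from $e^{-1/t}$, so that any fixed derivative of $\I_\rho f$ can be evaluated with bounded work.

\medskip\noindent\emph{Recombination} (Litterer and Lyons 2012). Fix an integer $M$, a finite grid of congruent boxes, and a finitely supported positive measure on these boxes. We can reweight its atoms so that the measure remains positive, at most $C$ atoms survive in each box, and all moments of degree at most $M$ on each box are unchanged. To do so, insert the atoms one at a time, and use Carath\'eodory's elimination step whenever the number of atoms in a box exceeds the number of moments. The work is linear in the number of atoms and boxes. By Taylor's theorem, the integral of a function $F$ changes by at most $C$ times the total mass times $\|\nabla^MF\|_\infty$, where derivatives are taken in coordinates that make the boxes unit cubes.

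\section{SAMPLING AND QUADRATURE WITHOUT ELLIPTICITY}

Short-time expansions of an SDE in flows of Lie brackets are classical (see Castell 1993). Their use for weak approximation underlies cubature on Wiener space (Lyons and Victoir 2004), and approximation of iterated integrals in Wasserstein distance appears in Davie (2014). We will instead integrate against the density of the iterated integrals, one flow at a time.

\subsection{The Density of the Iterated Integrals}

Fix $J\ge2$. Give the letter $e_0$ weight 2 and the letters $e_1,\dots,e_m$ weight 1. Let $\mathcal A$ be the algebra of noncommutative polynomials in these letters, with words of weight greater than $J$ set to zero. The solution of
\[
dS=S\Big(e_0\,dt+\sum_{i=1}^m e_i\circ dB_i\Big),\qquad S(0)=1,
\]
lists the iterated Stratonovich integrals of weight at most $J$. It has moments of all orders, and it takes values in $\exp\mathfrak g$, where $\mathfrak g$ is the Lie algebra generated by the letters.

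Let $\mathfrak h$ be the span of $e_1,\dots,e_m$ and of all iterated brackets of length at least two, so that $\mathfrak g=\R e_0\oplus\mathfrak h$. From these elements choose a basis $b_1,\dots,b_D$ of $\mathfrak h$ with weights $w_1\le\dots\le w_D$. Each $\operatorname{span}(b_j,\dots,b_D)$ is an ideal of $\mathfrak g$. Hence
\[
\Psi(t,z)=e^{te_0}e^{z_1b_1}\cdots e^{z_Db_D}
\]
is a polynomial bijection from $\R^{1+D}$ to $\exp\mathfrak g$ with polynomial inverse (Corwin and Greenleaf 1990, Section 1.2). We may therefore write $S(t)=\Psi(t,\xi(t))$, where $\xi(t)=\pi(S(t))$ for a polynomial map $\pi:\mathcal A\to\R^D$. Put $\xi=\xi(1)$.

We use H\"ormander's theorem in the form proved in Hairer (2011). Consider a Stratonovich equation with drift $U_0$ and noise fields $U_1,\dots,U_m$, all smooth with polynomially growing derivatives. Suppose that the solution, its Jacobian and the inverse Jacobian have suprema over bounded time intervals with finite moments of all orders. Suppose also that $U_1,\dots,U_m$ and their iterated brackets with $U_0,\dots,U_m$ span at every point. Then the value $\xi$ at time one satisfies $|E\nabla^jf(\xi)|\le C_j\|f\|_\infty$ for all test functions $f$ and all $j$. Its characteristic function thus decays faster than any power, and it has a density with bounded derivatives of all orders.

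These hypotheses hold here. In the coordinates $(t,z)$, left multiplication by $e^{\tau e_0}$ is translation in $t$. The left-invariant fields of $e_0$ and $e_i$ therefore have the form $\partial_t+U_0(z)$ and $U_i(z)$, with polynomial $U_i$, and $\xi(\cdot)$ solves the equation with these fields. The noise fields and their brackets include the left-invariant fields of $b_1,\dots,b_D$, which span $\R^D$ everywhere. The flow $z\mapsto\pi(\Psi(0,z)S(t))$ and its inverse $z\mapsto\pi(\Psi(t,z)S(t)^{-1})$ are polynomial in $(t,z,S(t))$, which gives the moment bounds. Denote the density of $\xi$ by $p$.

We next show how to compute $p(z)$. Let $M$ be even and $0<a\le1$. Let $\varpi$ be a polynomial times a Gaussian on $\R^D$, with integral one and vanishing moments of orders $1,\dots,M$. Let $\chi_0$ be a smooth compactly supported function on $\mathcal A$ that equals one on the unit ball, and set
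\[
F(x)=\chi_0(ax)\,a^{-D}\varpi\big((z-\pi(x))/a\big).
\]
The smoothness of $p$ and the moments of $S(1)$ give $|EF(S(1))-p(z)|\le Ca^M$. The chain rule gives $\|\nabla^MF\|_\infty\le Ca^{-\lambda M}$, where $\lambda=D+1+\deg\pi$. Both bounds are uniform in $z$.

By Tchakaloff's theorem (Bayer and Teichmann 2006), some finitely supported random element of $\exp\mathfrak g$ has the same moments as $S(1)$ up to degree $M$. We store its law as finitely many constants. Let $k=\lceil a^{-2\lambda-2}\rceil$, and multiply each word of weight $w$ in this element by $k^{-w/2}$. The result $\zeta$ has the same moments as $S(1/k)$ up to degree $M$, and $E|\zeta-1|^M\le Ck^{-M/2}$. Starting from the point mass at $1$, repeat $k$ times the following: convolve on the right with the law of $\zeta$, and recombine on cubes of side $k^{-1/2}$.

By induction, the $j$th measure has the same moments as $S(j/k)$ up to degree $M$, so its integral of $|x|^M$ is at most $C$. The functions $x\mapsto EF(xS(t))$, $t\le1$, have $M$th derivatives bounded by $Ca^{-\lambda M}$. Testing against these functions, Taylor's theorem bounds the error of each step by $Ck^{-M/2}a^{-\lambda M}$. Hence the last measure integrates $F$ to $p(z)+O(a^{M-2\lambda-2})$.

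By nilpotency, every atom has norm at most $Ck^J$. The work is therefore at most $Ck\cdot k^{(J+1/2)\dim\mathcal A}\le Ca^{-\lambda'}$, where $\lambda'$ \emph{does not depend on} $M$. Choosing $a=\eps^{\eta/\lambda'}$, then $M$ large, and taking the positive part of the answer, we obtain the following.

\begin{proposition}\label{density}
The density $p$ has bounded derivatives of all orders. For fixed $J$ and $\eta>0$, and any $0<\eps\le1$ and $z\in\R^D$, a deterministic algorithm computes $\tilde p(z)\ge0$ with $|\tilde p(z)-p(z)|\le C\eps^8$, using work at most $C\eps^{-\eta}$.
\end{proposition}

\subsection{One Time Step}

Call an equation \emph{$\rho$-regular} if each of its coefficients $f$ satisfies
\[
\|f\|_\infty\le C,\qquad \|\nabla^jf\|_\infty\le C_j\rho^{1-j}\quad(j\ge1),
\]
and any fixed derivative can be evaluated with bounded work. For the rest of Section 3 we assume that (\ref{sde}) is $\rho$-regular. Write $X^x$ for the solution started at $x$, and $P_tf(x)=Ef(X^x(t))$.

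Fix $0<\eta\le1/2$, and let $0<\eps\le\rho\le1$. We may assume that $\eps$ is below any given constant. Set
\[
k=\lceil\rho^{-2}\eps^{-2\eta}\rceil\le2\eps^{-3},\qquad h=1/k,\qquad \theta=\sqrt h/\rho\le\eps^\eta,\qquad J=\lceil6/\eta\rceil .
\]
This fixes $D$, and we then set
\[
A=\eps^{-\eta/(2D+d)},\qquad Q=[-A,A]^D.
\]
Since $\xi$ has all moments, $P(\xi\notin Q)\le C\eps^{12}$.

The process $X(\rho^2t)/\rho$ solves a Stratonovich equation with fields
\[
V_i(y)=\sigma_i(\rho y)\quad(1\le i\le m),\qquad V_0(y)=\rho\mu(\rho y)-\tfrac12\sum_{i=1}^m\nabla V_i(y)V_i(y),
\]
where $\sigma_i$ is the $i$th column of $\sigma$. These fields and their derivatives are bounded uniformly in $\rho$. Let $V_{[j]}$ be the bracket of the $V_i$ corresponding to $b_j$. With $\exp$ denoting the time-one flow, define
\[
\phi_0^\tau(x)=\rho\exp(\tau\theta^2V_0)(x/\rho),\qquad
\phi_j^\tau(x)=\rho\exp(\tau\theta^{w_j}V_{[j]})(x/\rho),
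\]
\[
\Phi(x,z)=\phi_D^{z_D}\circ\cdots\circ\phi_1^{z_1}\circ\phi_0^1(x).
\]

Associate with a word $e_{i_1}\cdots e_{i_l}$ of weight $w$ the differential operator $\theta^wV_{i_1}\cdots V_{i_l}$. Apply Taylor's formula successively to $\phi_D,\dots,\phi_0$. This shows that $\Phi(x,z)/\rho$ equals the operator associated with $\Psi(1,z)$, applied to the identity map at $x/\rho$, up to an error $C\theta^{J+1}(1+|z|)^C$. The dependence on $z$ is polynomial because every remainder involves only a bounded function $V_{i_1}\cdots V_{i_l}\mathrm{id}$.

The Stratonovich--Taylor formula (Kloeden and Platen 1992, Chapter 5) gives the same expression for $X^x(h)/\rho$, with $S(1)$ in place of $\Psi(1,z)$ and an $L^2$ error $C\theta^{J+1}$. Here $S(1)$ is formed from $B$ on $[0,h]$, rescaled to unit time. Since $S(1)=\Psi(1,\xi)$,
\begin{equation}\label{step}
\sup_xE|X^x(h)-\Phi(x,\xi)|\le C\theta^{J+1}\le C\eps^6 .
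\end{equation}

For $|\tau|\le A$ we have $|\tau|\theta\le\eps^{\eta/2}$. Consequently $\|\nabla^i\phi_j^\tau\|_\infty\le C_i\rho^{1-i}$ for $i\ge1$. Also, a Taylor polynomial in $\tau$ of fixed degree computes $\phi_j^\tau(x)$ with error $C\eps^8$ and bounded work. Our algorithms use these computed flows.

\subsection{Sampling}

Let $\tilde\xi$ have density proportional to $\tilde p$ on $Q$. As $\tilde p$ is bounded and $\int_Q\tilde p\ge1/2$, rejection from the uniform law on $Q$ generates $\tilde\xi$ with expected work at most $CA^D\eps^{-\eta}\le C\eps^{-2\eta}$. Its total variation distance from $\xi$ is at most $C\eps^7$. Starting from $0$, iterate $k$ times the computed map $x\mapsto\Phi(x,\tilde\xi)$, with independent copies of $\tilde\xi$, and call the result $\tilde X$.

We have $|\Phi(x,z)-x|\le C$ for $z\in Q$, and $|\Phi(x,z)-x|\le C(1+|z|)$ for all $z$. Together with (\ref{step}), this shows that one step reproduces $P_hf(x)$ within $C\eps^6$ for every $1$-Lipschitz $f$. For $t\le1$, $P_t$ increases Lipschitz constants by at most a bounded factor. Telescoping therefore bounds the 1-Wasserstein distance between $\tilde X$ and $X(1)$ by $Ck\eps^6\le C\eps$. An optimal coupling and Jensen's inequality now give the following.

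\begin{proposition}\label{sample}
For a $\rho$-regular equation and $0<\eps\le\rho\le1$, the vector $\tilde X$ is generated with expected work at most $C\rho^{-2}\eps^{-4\eta}$. It satisfies $|Ef(\tilde X)-Ef(X(1))|\le C\eps^\beta\|f\|_\beta$ for $0<\beta\le1$.
\end{proposition}

\subsection{Quadrature}

Suppose in addition that the coefficients vanish outside $[-1,1]^d$, and let $\eps\le\delta\le\rho$. The exact flows preserve this cube. We project the computed flows onto it, which does not increase their error. Let $M=\lceil7(2D+d)/\eta\rceil$, so that $A^{-M}\le\eps^7$, and define
\[
\|f\|_{(\delta)}=\max_{0\le j\le M}\delta^j\|\nabla^jf\|_\infty .
\]
If $\|\nabla^i\phi\|_\infty\le C_i\rho^{1-i}$ for $i\ge1$, then each term in the chain rule for $\nabla^j(f\circ\phi)$ is at most $C\delta^{-l}\rho^{l-j}\|f\|_{(\delta)}$, for some $l\le j$. The same derivative bounds hold in every moment for $x\mapsto X^x(t)$, $t\le1$. This is the standard estimate for stochastic flows (Kunita 1990), applied to $X/\rho$, whose coefficients have uniformly bounded derivatives of each positive order. Since $\delta\le\rho$, it follows that
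\begin{equation}\label{stable}
\|f\circ\phi_j^\tau\|_{(\delta)}\le C\|f\|_{(\delta)}\quad(|\tau|\le A),\qquad
\|P_tf\|_{(\delta)}\le C\|f\|_{(\delta)}\quad(t\le1).
\end{equation}

We now propagate a finitely supported positive measure $\nu$ over one time step. Integrating over $z$ separately for each atom would be too costly, because $f(\Phi(x,z))$ can oscillate rapidly in $z$. However, a uniform variable is a sum of independent signs times powers of two, and each $\phi_j$ is a one-parameter group. An average along one flow can therefore be obtained from logarithmically many two-point averages. We keep $z$ as part of the state so that the weight $p(z)$ can be inserted at the end. This is inexpensive, since $p$ varies only on the unit scale.

Let $T=\lceil7\log_2(1/\eps)\rceil$ and $\tau_i=A2^{-i}$. The new measure $\nu'$ is produced as follows.
\begin{enumerate}
\item Move each atom $x$ to $(\phi_0^1(x),0)\in[-1,1]^d\times Q$.
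\item For $j=1,\dots,D$, and within each $j$ for $i=1,\dots,T$, split every atom $(x,z)$ into two atoms of half the weight. These are obtained by applying $\phi_j^{\pm\tau_i}$ to $x$ and adding $\pm\tau_i$ to $z_j$, with the same sign. After each splitting, recombine to degree $M$ on boxes of side $\delta/A$ in $x$ and $1/A$ in $z$.
\item Multiply the weight of each atom $(x,z)$ by $(2A)^D\tilde p(z)$, and discard $z$.
\end{enumerate}
There are at most $C\delta^{-d}A^{d+2D}=C\delta^{-d}\eps^{-\eta}$ boxes. If $\nu$ has at most a constant times this many atoms, then so does $\nu'$, and the step takes work at most $C\delta^{-d}\eps^{-2\eta}$.

To bound the error, let $\|f\|_{(\delta)}\le1$ and $F(x,z)=(2A)^Df(x)p(z)$. Write $\nu f=\int f\,d\nu$, and $|\nu|$ for the mass of $\nu$. First consider the ideal procedure, which uses exact flows, the exact $p$, and no recombination. It integrates $f$ to $\int EF(\Phi(x,U),U)\,\nu(dx)$, where the coordinates of $U$ are independent sums $\sum_{i\le T}\pm\tau_i$ with fair signs.

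We can couple $U$ with a uniform point of $Q$ so that the coordinates differ by at most $A\eps^7$. The function $z\mapsto F(\Phi(x,z),z)$ has Lipschitz constant at most $CA^D/\delta$ on $Q$. Since $A^{D+1}\le1/\eps$ and $\delta\ge\eps$, (\ref{step}) gives
\[
EF(\Phi(x,U),U)=\int_Qf(\Phi(x,z))p(z)\,dz+O(\eps^5)=P_hf(x)+O(\eps^5).
\]

Now replace the ideal operations by the actual ones, one at a time and in order. The mass is preserved throughout stages 1 and 2. At any point in these stages, the remaining ideal operations turn $F$ into an average of functions
\[
(x,z)\mapsto(2A)^Df\big(\phi_D^{t_D}\circ\cdots\circ\phi_1^{t_1}(x)\big)\,p(z+t),\qquad t\in Q.
\]
By the group property, at most $D$ flows occur here, however many splittings remain. Thus (\ref{stable}) and Proposition \ref{density} bound the $M$th derivatives of these functions, in box coordinates, by $CA^{D-M}$. Their Lipschitz constants in $x$ are at most $CA^D/\delta$.

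Each recombination therefore contributes an error of at most $CA^{D-M}|\nu|\le C\eps^6|\nu|$. Each use of computed flows contributes at most $CA^D\delta^{-1}\eps^8|\nu|\le C\eps^6|\nu|$. There are $O(\log(1/\eps))$ such contributions. Finally, replacing $p$ by $\tilde p$ contributes at most $CA^D\eps^8|\nu|$. Altogether,
\begin{equation}\label{onestep}
|\nu'f-\nu P_hf|\le C\eps^5|\nu|\,\|f\|_{(\delta)} .
\end{equation}

Let $\nu_0$ be the point mass at $0$, and let $\nu_{i+1}=\nu_i'$. Taking $f=1$ in (\ref{onestep}) gives $|\nu_i|\le(1+C\eps^5)^k\le C$ for $i\le k$. Now apply (\ref{onestep}) to $\nu_i$ and $P_{1-(i+1)h}f$, use (\ref{stable}), and sum over $i<k$. We obtain the required quadrature rule.

\begin{proposition}\label{quad}
Let $0<\eps\le\delta\le\rho\le1$. For a $\rho$-regular equation with coefficients supported in $[-1,1]^d$, the measure $\nu_k$ is computed deterministically with work at most $C\delta^{-d}\rho^{-2}\eps^{-4\eta}$. It satisfies $|\nu_kf-Ef(X(1))|\le C\eps\|f\|_{(\delta)}$.
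\end{proposition}

\section{THE ESTIMATOR FOR LIPSCHITZ EQUATIONS}

Assume i) and ii), with $q\le s$. Put $\beta=\min(q,1)$, and suppose that $r=s\beta/2>1/2$. For large $n$, set
\[
R=n^\eta,\qquad\delta=n^{-1/d},\qquad L=\lceil\log_4n\rceil,\qquad\rho_l=2^{-l}\delta^{q/(2r)}\quad(0\le l\le L).
\]
Since $q/(2r)=\max(q,1)/s\le1$, we have $\delta\le\rho_0$. Let $\eps$ be a negative power of $n$, with exponent independent of $\eta$, such that $\eps\le\min(\delta,\rho_L)$ and $\eps^\beta\le\delta^{2q}/n$. Then $\eps^{-4\eta}\lesssim1$.

We first localize. Let $\chi:\R^d\to[0,1]$ be smooth, equal to one on $[-1/4,1/4]^d$, and supported in $(-1/2,1/2)^d$. Put
\[
\hat\mu(x)=\chi(x)\mu(Rx)/R,\qquad\hat\sigma(x)=\chi(x)\sigma(Rx)/R,\qquad\hat g(x)=\chi(x)g(Rx).
\]
The global Lipschitz condition gives $\|\hat\mu\|_1+\|\hat\sigma\|_1\le C$, uniformly in $R$, while $\|\hat\mu\|_s+\|\hat\sigma\|_s+\|\hat g\|_q\lesssim1$. The corresponding solution $\hat X$ agrees with $X/R$ until it leaves $[-1/4,1/4]^d$. Since $\sup_{t\le1}|X(t)|$ has all moments, the probability of leaving by time one decays faster than any power of $R$. By Cauchy--Schwarz, $|E\hat g(\hat X(1))-\alpha|\le C\eps$.

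Let $X_l$ be the value at time one of the solution with coefficients $\I_{\rho_l}\hat\mu$ and $\I_{\rho_l}\hat\sigma$, driven by $B$. By (\ref{interp}), this equation is $\rho_l$-regular, and so is the $2d$-dimensional equation for the pair $(X_l,X_{l-1})$. Gronwall's inequality gives $\|X_l-\hat X(1)\|_{L^2}\lesssim\rho_l^s$. Hence
\begin{equation}\label{strong}
\|\hat g(X_l)-\hat g(\hat X(1))\|_{L^2}\lesssim\rho_l^{2r}\le\delta^q2^{-l}.
\end{equation}
The interpolant $G=\I_\delta\hat g$ satisfies $\|\hat g-G\|_\infty\lesssim\delta^q$ and $\|G\|_{(\delta)}+\|G\|_\beta\lesssim1$. Write
\begin{equation}\label{split}
E\hat g(X_L)=EG(X_0)+E(\hat g-G)(X_0)+\sum_{l=1}^LE\big[\hat g(X_l)-\hat g(X_{l-1})\big].
\end{equation}

For large $n$, the coefficients defining $X_0$ are supported in $[-1,1]^d$. Proposition \ref{quad} then computes the first term of (\ref{split}) with error $\lesssim\eps$ and work $\lesssim n\rho_0^{-2}$. We estimate the other terms by independent sample means, generated as in Proposition \ref{sample}. We use $n_0=n$ samples for the second term, and $n_l=\lceil n4^{-l}\rceil$ samples of the pair for the $l$th summand.

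All these integrands, and their squares, have $\beta$-H\"older norms $\lesssim1$. Approximate sampling therefore changes their first two moments by $\lesssim\eps^\beta\le\delta^{2q}/n$. By (\ref{strong}) and $4^L\le4n$, each of the $L+1$ sample means has variance $\lesssim\delta^{2q}4^{-l}/n_l\le\delta^{2q}/n$. Each requires expected work $\lesssim n_l\rho_l^{-2}\le5n\rho_0^{-2}$. Finally, (\ref{strong}) gives $|E\hat g(X_L)-\alpha|\lesssim\delta^qn^{-1/2}$.

Since $L\lesssim1$, the resulting estimator has
\[
\text{RMSE}\lesssim n^{-1/2-q/d},\qquad\text{expected work}\lesssim n^{1+q/(rd)}.
\]
Proposition \ref{debias} now yields our first main result.

\begin{theorem}\label{t1}
Assume i) and ii), with $q\le s$ and $r=s\min(q,1)/2>1/2$. Then every $\kappa$ with
\[
\frac12<\kappa<\frac12\cdot\frac{d+2q}{d+q/r}
\]
is attained without bias. In particular, if i) holds and ii) holds for every $s>1$, with $K$ depending on $s$, then every $\kappa\in(1/2,\,1/2+q/d)$ is attained without bias.
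\end{theorem}

\section{THE ESTIMATOR FOR ELLIPTIC EQUATIONS}

Ellipticity allows us to remove the factor $\rho_0^{-2}$ from the work, and to drop the Lipschitz condition. Assume i) and iii), and put
\[
u=\min(q,s),\qquad\beta=\min(u,1),\qquad R=\lceil n^\eta\rceil,\qquad\delta=1/\lceil n^{1/d}\rceil .
\]
Call a quantity \emph{negligible} if it is $O(n^{-j})$ for every $j$. With $\chi_R(x)=\chi(x/R)$, define
\[
\hat\Sigma=\chi_R\sigma\sigma^T+(1-\chi_R)\Id,\qquad\hat\mu=\chi_R\mu,\qquad\hat g=\chi_Rg
\]
on $[-R/2,R/2]^d$, and extend these functions periodically. Let $\hat\alpha$ be the expectation corresponding to covariance $\hat\Sigma$, drift $\hat\mu$ and payoff $\hat g$. The original and new diffusions have the same law up to their exit from $[-R/4,R/4]^d$. As in Section 4, $\hat\alpha-\alpha$ is therefore negligible.

Let $\Sigma'=\I_\delta\hat\Sigma$, $\mu'=\I_\delta\hat\mu$ and $G=\I_\delta\hat g$, with corresponding expectation $\alpha'$. These functions are periodic because $R/\delta$ is an integer. By (\ref{interp}), the two sets of coefficients have bounded $\beta$-H\"older norms and differ by at most $C\delta^s$. For large $n$, both are uniformly elliptic. Also $\|\hat g-G\|_\infty\lesssim\delta^q$. We will sample $\hat\alpha-\alpha'$ and compute $\alpha'$.

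\subsection{Sampling the Difference}

We randomize the parametrix series, following Bally and Kohatsu-Higa (2015) and Andersson and Kohatsu-Higa (2017); see also Blanchet, Jin and Liu (2026). We use the same random points for both equations. For either pair $(\Sigma,\mu)$, let $H^0_t(x,y)$ be the $N(0,t\Sigma(y))$ density at $y-x$, and let
\[
H^1_t(x,y)=\tfrac12\operatorname{tr}\big[(\Sigma(x)-\Sigma(y))\nabla_x^2H^0_t(x,y)\big]+\mu(x)\cdot\nabla_xH^0_t(x,y).
\]
For bounded, H\"older continuous, uniformly elliptic coefficients, Levi's expansion (Friedman 1964, Chapter 1) states that, for bounded $f$,
\begin{equation}\label{levi}
Ef(X(t))=\sum_{k\ge0}\int_{t_0+\dots+t_k=t}\int f(y_k)H^0_{t_0}(0,y_0)\prod_{i=1}^kH^1_{t_i}(y_{i-1},y_i)\,dy_0\cdots dy_k\,dt_1\cdots dt_k ,
\end{equation}
where all $t_i$ are positive.

Let $\Theta_t$ be the $N(0,C_0t\,\Id)$ density, with $C_0$ a sufficiently large constant. Differentiate the Gaussian density in $x$, and apply the mean value theorem in its covariance matrix. For $t\le1$, with $\Theta_t$ evaluated at $y-x$, this gives
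\[
|H^0_t|\le C\Theta_t,\qquad|H^1_t|\le Ct^{\beta/2-1}\Theta_t,\qquad
|\hat H^0_t-(H^0_t)'|\le C\delta^s\Theta_t,\qquad|\hat H^1_t-(H^1_t)'|\le C\delta^st^{-1}\Theta_t ,
\]
where hats and primes indicate the two sets of coefficients. Put $\omega=\beta\eta/2$. A weighted geometric mean of the second and fourth bounds yields
\[
|\hat H^1_t-(H^1_t)'|\le C\delta^{s(1-\eta)}t^{\omega-1}\Theta_t .
\]

Draw $k\ge0$ with probability $2^{-k-1}$, and draw $(t_0,\dots,t_k)$ from the Dirichlet law with parameters $(1,\omega,\dots,\omega)$. Then draw a random walk $y_0,\dots,y_k$ from the origin, with increment densities $\Theta_{t_0},\dots,\Theta_{t_k}$. Gamma variates of fixed shape can be generated by rejection, so the expected work is bounded. The importance weight for (\ref{levi}) at $t=1$ is
\[
W=\frac{2^{k+1}\Gamma(\omega)^k}{\Gamma(1+k\omega)}\,\frac{H^0_{t_0}(0,y_0)}{\Theta_{t_0}(y_0)}\prod_{i=1}^k\frac{t_i^{1-\omega}H^1_{t_i}(y_{i-1},y_i)}{\Theta_{t_i}(y_i-y_{i-1})}.
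\]
The sequence $(k+1)C^{k+1}/\Gamma(1+k\omega)$ is bounded. Hence $|\hat W|+|W'|\le C$ and, on changing one factor at a time, $|\hat W-W'|\le C\delta^{s(1-\eta)}$. The variable $\hat g(y_k)\hat W-G(y_k)W'$ thus has mean $\hat\alpha-\alpha'$ and absolute value $\lesssim\delta^u$. The average of $n$ copies has RMSE $\lesssim\delta^un^{-1/2}$ and expected work $O(n)$.

\subsection{Computing the Main Part}

We show that $\alpha'$ can be computed to within any prescribed negative power of $n$, with work $\lesssim n$. We use a Fourier--Galerkin method in space and a contour integral in time. For the latter technique, see Sheen, Sloan and Thom\'ee (2000).

On the torus of side $R$, let $\|v\|_{H^j}=\|(1-\Delta)^{j/2}v\|_{L^2}$, and let $\langle\cdot,\cdot\rangle$ be the complex inner product of $H^1$. Let $\mathcal L$ be the generator with coefficients $\Sigma',\mu'$. The form $\langle-\mathcal Lv,w\rangle$ is of fourth order, with principal symbol $\frac12(y^T\Sigma'y)|y|^2\ge|y|^4/C$. G\aa rding's inequality therefore provides a constant $\lambda$ such that
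\begin{equation}\label{garding}
\operatorname{Re}\langle(\lambda-\mathcal L)v,v\rangle\ge\|v\|_{H^2}^2/C,\qquad
|\langle(\lambda-\mathcal L)v,w\rangle|\le C\|v\|_{H^2}\|w\|_{H^2}.
\end{equation}
That inequality is proved by freezing the coefficients on a partition of unity of fixed scale. Its constants depend only on $d$, the ellipticity, the supremum norms and the modulus of continuity. In particular, they do not depend on $R$ or $\delta$.

If $\partial_tv=\mathcal Lv+f$, pairing with $v$ and using (\ref{garding}) gives
\begin{equation}\label{energy}
\sup_{t\le1}\|v(t)\|_{H^1}^2+\int_0^1\|v\|_{H^2}^2\,dt\le C\|v(0)\|_{H^1}^2+C\int_0^1\|f\|_{L^2}^2\,dt .
\end{equation}
Now let $v(t)=e^{t\mathcal L}G$, so that $\alpha'=v(1,0)$. Differentiate its equation $j$ times in space and apply (\ref{energy}). The forcing consists of terms in which $i\ge1$ derivatives fall on a coefficient, at a cost of $C\delta^{-i}$, and at most $j-i+2$ fall on $v$. Induction on $j$, using both terms on the left of (\ref{energy}), gives
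\[
\sup_{t\le1}\|v(t)\|_{H^{j+1}}\le C_jR^{d/2}\|\hat g\|_\beta\,\delta^{-j-1}.
\]

Let $\mathcal V$ be the span of the functions $e^{2\pi\mathrm i\,l\cdot x/R}$ with $l\in\mathbb Z^d$ and $|l|_\infty\le\lceil Rn^\eta/\delta\rceil$. Then $\dim\mathcal V\lesssim n$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Each additional derivative gains a factor $n^{-\eta}$ in the truncation error. Thus $v-\Pi v$ is negligible in every fixed Sobolev norm, uniformly in $t$. For the same reason, the trigonometric interpolants $\Sigma'',\mu'',G''$ of $\Sigma',\mu',G$, with entries in $\mathcal V$, have negligible errors in every fixed Sobolev norm.

Let $\mathcal L''$ have coefficients $\Sigma'',\mu''$, and let $\mathcal B=\Pi(\lambda-\mathcal L'')$ on $\mathcal V$. For large $n$, $\mathcal B$ satisfies the bounds in (\ref{garding}). Using the fast Fourier transform, we can form the interpolants, and apply $\mathcal B$ or its adjoint, with work $\lesssim n$. The function $\Pi v$ solves
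\[
\partial_t\Pi v=(\lambda-\mathcal B)\Pi v+\Pi(\mathcal Lv-\mathcal L''\Pi v),
\]
and the last term is negligible. The energy estimate, applied in $\mathcal V$, shows that $e^{\lambda}e^{-\mathcal B}G''-\Pi v(1)$ is negligible in $H^1$. On $\mathcal V$, the supremum norm is at most $(\dim\mathcal V)^{1/2}$ times the $H^1$ norm. It therefore suffices to compute $e^{-\mathcal B}G''$ in $H^1$ to within a prescribed negative power of $n$.

By (\ref{garding}), the numerical range of $\mathcal B$ lies in $\{z:|\arg z|\le\vartheta_0,\ \operatorname{Re}z\ge1/C\}$ for a constant $\vartheta_0<\pi/2$. Fix $\vartheta\in(\vartheta_0,\pi/2)$. Then
\[
e^{-\mathcal B}=\frac1{2\pi\mathrm i}\int e^{-z}(z-\mathcal B)^{-1}dz,
\]
where the contour consists of the two rays $\arg z=\pm\vartheta$. On these rays, for $w\in\mathcal V$,
\[
C|\langle(\mathcal B-z)w,w\rangle|\ge\|w\|_{H^2}^2+|z|\,\|w\|_{H^1}^2=\|\Lambda_zw\|_{H^1}^2,\qquad\Lambda_z=(1+|z|-\Delta)^{1/2}.
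\]
Together with (\ref{garding}), this shows that $\Lambda_z^{-1}(\mathcal B-z)\Lambda_z^{-1}$ and its inverse have norms at most $C$. The operator $\Lambda_z$ is diagonal in the Fourier basis. Richardson iteration on the normal equations therefore solves each resolvent problem to the required accuracy in $O(\log n)$ iterations, each with work $\lesssim n$.

Since the resolvent is bounded along the rays, the $j$th derivative of the integrand has norm at most $C_je^{-|z|\cos\vartheta}$. We truncate at $|z|=C\log n$ and use a composite quadrature rule with step $n^{-\eta}$ and sufficiently high fixed order. This gives the required accuracy with $O(n^\eta\log n)$ nodes, so the total work is $\lesssim n$.

Adding the computed value of $\alpha'$ to the sample mean of Section 5.1 gives RMSE $\lesssim n^{-1/2-u/d}$ with expected work $\lesssim n$. Proposition \ref{debias} yields our second main result.

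\begin{theorem}\label{t2}
Assume i) and iii). Then every $\kappa\in(1/2,\,1/2+\min(q,s)/d)$ is attained without bias.
\end{theorem}

\section{A LOWER BOUND AND A COMPARISON OF RATES}

The lower bound follows the averaging argument of Bakhvalov (1959). Lower bounds obtained by varying the drift appear in Petras and Ritter (2006). We include a short proof for our classes.

Take $m=d$, $\sigma=\Id$ and $u=\min(q,s)$. Given $c\ge1$, let $n=\delta^{-d}$ be the smallest $d$th power of an integer with $n\ge4c$. Divide $[0,1]^d$ into $n$ cubes of side $\delta$. Place in the $i$th cube a rescaled copy $\psi_i$ of a fixed smooth, nonnegative, nonzero function supported in $(0,1)^d$. For $\omega\in\{-1,1\}^n$, let
\[
f_\omega=a\delta^u\sum_{i=1}^n\omega_i\psi_i,
\]
where $a>0$ is a small constant. Then $\|f_\omega\|_u\le Ca$. If $q\le s$, take $\mu=0$ and $g=f_\omega$. If $q>s$, take $\mu=(f_\omega,0,\dots,0)$ and $g(x)=x_1$. For sufficiently large $K$, these problems satisfy i) and iii), and also ii) when $s>1$.

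We claim that changing any one sign from $-1$ to $1$ increases $\alpha$ by at least $\delta^{u+d}/C$. This is clear in the first case. In the second, let $f^-$ and $f^+$ be the two drift functions, with solutions $X^\pm$ and expectations $\alpha^\pm$. Let $v(t,x)$ be the expected first coordinate at time $t$ under drift $f^+$, starting from $x$. Duhamel's formula
\[
v(t)=x_1+\int_0^te^{(t-\tau)\Delta/2}\big(f^+\partial_1v(\tau)\big)\,d\tau
\]
gives $\sup|\partial_1v-1|\le Ca\sup|\partial_1v|$, with suprema over $[0,1]\times\R^d$. These are finite because $f^+$ is Lipschitz. Thus $\partial_1v\ge1/2$ for small $a$. By It\^o's formula,
\[
\alpha^+-\alpha^-=E\int_0^1(f^+-f^-)(X^-(t))\,\partial_1v(1-t,X^-(t))\,dt .
\]
In (\ref{levi}) we now have $|H^1_t|\le Cat^{-1/2}\Theta_t$. For $1/2\le t\le1$, the density of $X^-(t)$ is therefore within $Ca$ of the Brownian density. For small $a$ it is bounded below on $[0,1]^d$, and the claim follows.

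Now choose $\omega$ uniformly at random, and run any algorithm that makes at most $c$ evaluations in expectation. Each evaluation reveals at most one sign. By Markov's inequality, with probability at least $1/2$ there remain at least $n/2$ unrevealed signs. Given the algorithm's random numbers and the revealed signs, the other signs are independent and fair. For each of them, the conditional expectation of $\alpha\omega_i$ is at least $\delta^{u+d}/C$. On this event, Bessel's inequality bounds the conditional variance of $\alpha$ below by $n\delta^{2u+2d}/C=n^{-1-2u/d}/C$. Since $n\le Cc$, we have proved the following.

\begin{theorem}\label{t3}
Let $m=d$ and let $K$ be sufficiently large. Consider the class given by i) and ii), or by i) and iii). Any randomized algorithm that makes at most $c\ge1$ evaluations in expectation on every member of the class has RMSE at least $c^{-1/2-\min(q,s)/d}/C$ on some member. If $q\le s$, this remains true when $X$ is known to be a Brownian motion.
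\end{theorem}

Table 1 lists the limiting exponents for Lipschitz payoffs. Each theorem attains all rates below its entry.

\begin{table}[h]
\centering
\caption{Exponents $\kappa$ for Lipschitz payoffs ($q=1$).}
\vspace{1mm}
\begin{tabular}{l|c|c|c|c}\hline
 & $d=1$ & $d=2$ & $d=3$ & general $d$\\\hline
Independent replication & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
Theorem \ref{t1}, $s=2$ & $3/4$ & $2/3$ & $5/8$ & $(d+2)/(2d+2)$\\
Theorem \ref{t1}, smooth coefficients & $3/2$ & $1$ & $5/6$ & $1/2+1/d$\\
Theorem \ref{t2}, $s\ge1$ & $3/2$ & $1$ & $5/6$ & $1/2+1/d$\\
Limit for any algorithm (Theorem \ref{t3}) & $3/2$ & $1$ & $5/6$ & $1/2+1/d$\\\hline
\end{tabular}
\end{table}

The optimal exponent is thus $1/2+q/d$ for smooth Lipschitz coefficients, and $1/2+\min(q,s)/d$ under iii). In neither case does unbiasedness reduce it. We have not shown that the limiting exponents are themselves attained. For degenerate equations of finite smoothness, a gap remains between (\ref{rate}) and Theorem \ref{t3}, and in low dimension (\ref{rate}) can even be smaller than $q/d$. The Cox--Ingersoll--Ross process satisfies neither ii) nor iii). Finally, the results are asymptotic. Our constants grow rapidly with $d$ and as $\kappa$ approaches its limit, and we have not tested the estimators numerically.

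\section*{REFERENCES}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Andersson, P. and A. Kohatsu-Higa. 2017. Unbiased simulation of stochastic differential equations using parametrix expansions. \emph{Bernoulli} 23:2028--2057.
\item Bakhvalov, N. S. 1959. On the approximate calculation of multiple integrals. English translation in \emph{Journal of Complexity} 31:502--516, 2015.
\item Bally, V. and A. Kohatsu-Higa. 2015. A probabilistic interpretation of the parametrix method. \emph{Annals of Applied Probability} 25:3095--3138.
\item Bayer, C. and J. Teichmann. 2006. The proof of Tchakaloff's theorem. \emph{Proceedings of the American Mathematical Society} 134:3035--3040.
\item Belomestny, D., S. H\"afner and M. Urusov. 2016. Stratified regression-based variance reduction approach for weak approximation schemes. arXiv:1612.05255.
\item Blanchet, J., J. Jin and H. Liu. 2026. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.
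\item Castell, F. 1993. Asymptotic expansion of stochastic flows. \emph{Probability Theory and Related Fields} 96:225--239.
\item Corwin, L. and F. P. Greenleaf. 1990. \emph{Representations of Nilpotent Lie Groups and Their Applications, Part I}. Cambridge University Press.
\item Creutzig, J., S. Dereich, T. M\"uller-Gronbach and K. Ritter. 2009. Infinite-dimensional quadrature and approximation of distributions. \emph{Foundations of Computational Mathematics} 9:391--429.
\item Davie, A. M. 2014. KMT theory applied to approximations of SDE. In \emph{Stochastic Analysis and Applications 2014}, 185--201. Springer.
\item Friedman, A. 1964. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall.
\item Giles, M. B. 2008. Multilevel Monte Carlo path simulation. \emph{Operations Research} 56:607--617.
\item Giles, M. B. and L. Szpruch. 2014. Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without L\'evy area simulation. \emph{Annals of Applied Probability} 24:1585--1620.
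\item Hairer, M. 2011. On Malliavin's proof of H\"ormander's theorem. \emph{Bulletin des Sciences Math\'ematiques} 135:650--666.
\item Heinrich, S. 2001. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, 58--67. Springer.
\item Kloeden, P. E. and E. Platen. 1992. \emph{Numerical Solution of Stochastic Differential Equations}. Springer.
\item Kunita, H. 1990. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press.
\item Litterer, C. and T. Lyons. 2012. High order recombination and an application to cubature on Wiener space. \emph{Annals of Applied Probability} 22:1301--1327.
\item Lyons, T. and N. Victoir. 2004. Cubature on Wiener space. \emph{Proceedings of the Royal Society A} 460:169--198.
\item McLeish, D. 2011. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods and Applications} 17:301--315.
\item M\"uller-Gronbach, T., K. Ritter and L. Yaroslavtseva. 2015. On the complexity of computing quadrature formulas for marginal distributions of SDEs. \emph{Journal of Complexity} 31:110--145.
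\item Ouyang, D., Z. Pan and Z. He. 2026. Quasi-Monte Carlo for SDE simulation: Error analysis and dimensionality reduction. arXiv:2606.24207.
\item Petras, K. and K. Ritter. 2006. On the complexity of parabolic initial-value problems with variable drift. \emph{Journal of Complexity} 22:118--145.
\item Rhee, C. and P. W. Glynn. 2012. A new approach to unbiased estimation for SDE's. arXiv:1207.2452.
\item Rhee, C. and P. W. Glynn. 2015. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research} 63:1026--1043.
\item Sheen, D., I. H. Sloan and V. Thom\'ee. 2000. A parallel method for time-discretization of parabolic problems based on contour integral representation and quadrature. \emph{Mathematics of Computation} 69:177--195.
\item Stroock, D. W. and S. R. S. Varadhan. 1979. \emph{Multidimensional Diffusion Processes}. Springer.
\item Vihola, M. 2018. Unbiased estimators and multilevel Monte Carlo. \emph{Operations Research} 66:448--462.
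\end{list}

\end{document}
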